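# A Short Proof of Hybrid Exactness for the DistFlow Conic Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent theorem of Dai certifies exactness of the conic relaxation of the DistFlow model on radial networks in which only some injections are controllable. Its proof determines how three kinds of regions respond to a change of root voltage and then propagates these responses through the network. This paper shows that the responses are not needed. We freeze the power received by every controllable bus, which leaves one space of perturbations for the whole network. For each branch, the sign hypotheses give an explicit vector in this space that neither raises the cost nor tightens the cone constraint of another branch. One Gaussian elimination on these vectors leads to positive branch multipliers, and one completed square gives global optimality, exactness, and uniqueness. The proof is self-contained and covers the full theorem. It also allows the two sign conditions to be mixed branch by branch.

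## 1 Introduction

Optimal power flow (OPF) on a radial feeder is commonly written in the DistFlow variables [1], in which each branch contributes a single nonconvex equation. Replacing these equations by inequalities gives a conic relaxation [2, 3]. The relaxation solves the OPF problem when the inequalities are tight at its optimizers; see [4] for a survey of conditions that ensure this.

The standard conditions come from two perturbations. Farivar and Low [3] lower the current of one branch and absorb the change at its two ends, which must be controllable. Gan, Li, Topcu, and Low [5] keep the injections fixed and pass the saved power toward the slack bus, which requires a sign condition along the path.

Dai [6, Thm. 5.3] combined the two mechanisms in a hybrid exactness theorem for feeders with both controllable and fixed injections. The only proof we know is the original one. It partitions the feeder into dispatchable and passive subtrees and then

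- shows that each subtree inherits voltage stability [6, Lem. 3.4];
- establishes three $M$-matrix properties and three monotone responses to a root voltage [6, Props. 3.10, 3.19, 3.23; Cors. 3.21, 3.22, 3.24]; and
- extends each local direction through all downstream subtrees, tracking the signs of voltages, losses, and interface powers [6, Lems. 5.1, 5.2].

We replace this regional analysis by one matrix for the whole network. The simplification has three sources.

1. All the extended directions lie in one $n$-dimensional space, defined by freezing the power received by each controllable bus. In this space there are no root voltages to match and no directions to extend.
2. The proof needs only the cost derivative of each direction, and not the signs of its components. One elimination on explicit trial vectors shows that all these derivatives are negative. The two sign conditions differ only in which trial vector they select.
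3. A single inequality yields global optimality, exactness, and uniqueness, so the appeal to [5, Thm. 3] is no longer needed.

Several ingredients are borrowed. The hypotheses, the test directions, and the pairing of leading minors with a sign pattern are from [6], and our strictness step is a short form of the ancestor argument in [6, App. A.3]. Positive multipliers as an exactness certificate go back to [7], and continuation of determinants from the flat solution is used in [8]. One of our two trial vectors is the linearized sweep of [5]. The elimination lemma is a version of the Hawkins–Simon theorem [9, 10], with a chain condition of the kind used in [11]. Everything the proof uses is proved below.

Section 2 sets up the problem. Section 3 introduces the perturbation space and derives the minors and signs. Section 4 proves the theorem and checks that it contains [6, Thm. 5.3]. Section 5 concludes.

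## 2 Problem Formulation

### 2.1 Notation and Tree Orientation

Vector inequalities are componentwise, a centered dot denotes the inner product in $\mathbb R^2$, and $\mathbf e_j$ is the $j$th unit vector. The network is a tree with slack bus $0$ and further buses $\mathcal N=\{1,\dots,n\}$. Branch $j$ leads from the parent $\pi(j)<j$ to bus $j$.

The buses in a set $\mathcal D\ni0$ are *controllable*, and the others have fixed injections. A branch is *dispatchable* if both of its ends lie in $\mathcal D$, and *passive* otherwise. We write $\mathcal P_j$ for the set of branches between $j$ and its nearest controllable strict ancestor:

$$
\mathcal P_j=\begin{cases}\{j\},&\pi(j)\in\mathcal D,\\ \{j\}\cup\mathcal P_{\pi(j)},&\pi(j)\notin\mathcal D.\end{cases}
$$

Each $\mathcal P_j$ contains exactly one branch $h$ with $\pi(h)\in\mathcal D$.

### 2.2 DistFlow Equations

Branch $j$ has impedance $\xi_j=(r_j,x_j)$, where $r_j>0$ and $x_j\ge0$ as in [6, Thm. 5.3]. Its receiving-end power is $S_j=(P_j,Q_j)$ and its squared current is $\ell_j$. Bus $j$ has squared voltage $u_j$ and injection $s_j=(p_j,q_j)$. For $j\in\mathcal N$, the variables $z=(S,u,\ell,s)$ satisfy

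$$
s_j=\sum_{k:\pi(k)=j}(S_k+\xi_k\ell_k)-S_j, \tag{1a}
$$

$$
u_j=u_{\pi(j)}-2\,\xi_j\cdot S_j-|\xi_j|^2\ell_j, \tag{1b}
$$

$$
g_j(z):=|S_j|^2-u_j\ell_j=0. \tag{1c}
$$

We abbreviate the affine equations (1a) and (1b) as $g_{\mathrm L}(z)=0$. The slack injection is $s_0:=\sum_{j\in\mathcal N}(\xi_j\ell_j-s_j)$. When (1a) holds on $\mathcal N$, it also holds for $j=0$ with $S_0:=0$. The slack voltage $u_0>0$ is either fixed or an additional coordinate of $z$.

### 2.3 OPF and Its Conic Relaxation

Let $\mathcal Z$ be a closed convex operating set on which all voltages are positive. Let $f(z)=\varphi(u,\ell,s,s_0)$ be convex on $\mathcal Z$, with $\varphi$ continuously differentiable. The *OPF problem* minimizes $f$ over $\mathcal Z$ subject to (1). Its *relaxation* replaces (1c) by $g_j(z)\le0$, and is *exact* if all its optimizers satisfy (1c).

A Karush–Kuhn–Tucker (KKT) point of the OPF problem consists of a feasible $z^*$ and multipliers $(\lambda_{\mathrm L},\lambda)$ such that the derivative of $f+\lambda_{\mathrm L}^\top g_{\mathrm L}+\sum_j\lambda_jg_j$ at $z^*$ is nonnegative on the tangent cone $T_{\mathcal Z}(z^*)=\operatorname{cl}\operatorname{cone}(\mathcal Z-z^*)$. In particular,

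$$
\mathrm Df(z^*)d+\sum_{j\in\mathcal N}\lambda_j\,\mathrm Dg_j(z^*)d\ \ge\ 0
\qquad\text{if } d\in T_{\mathcal Z}(z^*)\text{ and }\mathrm Dg_{\mathrm L}d=0. \tag{2}
$$

If $\lambda\ge0$, the same point is a KKT point of the relaxation, because all its cone constraints are active.

## 3 Regularity and Sign Structure

In this section, derivatives are taken at a solution $z$ of (1) with positive voltages. Thus $\ell\ge0$, and $\ell_i>0$ exactly when $S_i\ne0$.

### 3.1 Affine Elimination with Frozen Receiving-End Powers

Let $\mathcal V$ be the space of directions $d=(\dot S,\dot u,\dot\ell,\dot s)$ with

$$
\mathrm Dg_{\mathrm L}d=0,\qquad \dot u_0=0,\qquad \dot s_i=0\ \ (i\notin\mathcal D),\qquad \dot S_i=0\ \ (i\in\mathcal D).
$$

Write $y=-\dot\ell$ for the current reduction and $v=\dot u$ for the voltage rise. The power saved on branch $i$ is $\sigma_i=-\dot S_i$ at the receiving end and $\tau_i=\sigma_i+\xi_iy_i$ at the sending end. On $\mathcal V$, the affine equations read

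$$
\sigma_i=0\ \ (i\in\mathcal D),\qquad \sigma_i=\sum_{k:\pi(k)=i}\tau_k\ \ (i\notin\mathcal D), \tag{3a}
$$

$$
v_0=0,\qquad v_i=v_{\pi(i)}+\xi_i\cdot(\sigma_i+\tau_i), \tag{3b}
$$

$$
\dot s_i=-\sum_{k:\pi(k)=i}\tau_k\ \ (i\in\mathcal D). \tag{3c}
$$

Given $y$, we solve (3a) from the leaves and then (3b) from the root. Hence every $y\in\mathbb R^n$ determines exactly one $d(y)\in\mathcal V$, and

$$
\tau_i(y)=\sum_{k:\,i\in\mathcal P_k}\xi_ky_k. \tag{4}
$$

We record the derivatives of the cost and of the cone constraints as linear forms in $y$:

$$
a_0(y):=\mathrm Df\,d(y),\qquad
a_i(y):=\mathrm Dg_i\,d(y)=u_iy_i-2S_i\cdot\sigma_i-\ell_iv_i\quad(i\in\mathcal N). \tag{5}
$$

Let $M$ be the $n\times n$ matrix of the map $y\mapsto(a_1(y),\dots,a_n(y))$.

### 3.2 Subtree Voltage Stability and Leading Minors

For a nonempty connected set of branches $\kappa$, let $J_\kappa$ be the Jacobian of the equations (1) indexed by $\kappa$ with respect to $(S_i,u_i,\ell_i)_{i\in\kappa}$. All other variables are held fixed.

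**Definition 3.1** (Subtree voltage stability [6, Def. 3.3]). A solution $z$ belongs to $\mathcal R_{\mathrm{svs}}$ if it can be joined to the flat solution, given by $S=s=0$, $\ell=0$, $u=u_0\mathbf 1$, by a continuous path of solutions with slack voltage $u_0$ along which all voltages are positive and every $J_\kappa$ is nonsingular.

**Lemma 3.2** (Leading minors). *If $z\in\mathcal R_{\mathrm{svs}}$, then all leading principal minors of $M$ are positive.*

*Proof.* At the flat solution, $M=u_0I$. By continuity, it suffices to show that no leading minor vanishes at a point where every $J_\kappa$ is nonsingular.

Suppose the $m$th minor vanishes. Then some $y\ne0$ supported on $\{1,\dots,m\}$ has $a_1(y)=\dots=a_m(y)=0$. Put

$$
h:=\min\bigcup_{k:\,y_k\ne0}\mathcal P_k,\qquad \kappa:=\{k\le m:\ h\in\mathcal P_k\}.
$$

The set $\kappa$ is connected, its root bus is $\pi(h)$, and $y$ is not identically zero on it. By (4), $\sigma_i=\tau_i=0$ for $1\le i<h$, so $v_{\pi(h)}=0$.

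Every $i\in\kappa$ satisfies $\sigma_i=\sum_{k\in\kappa:\pi(k)=i}\tau_k$. Indeed, if $i\in\mathcal D$, then $\sigma_i=0$ and $i$ has no child in $\kappa$. If $i\notin\mathcal D$, then any child $k$ outside $\kappa$ has $k>m$, and so $\tau_k=0$.

Together with (3b) and (5), this says that $(-\sigma_i,v_i,-y_i)_{i\in\kappa}$ is a nonzero vector in the kernel of $J_\kappa$, a contradiction. ∎

### 3.3 Sign Conditions and Trial Vectors

We use two ways of lowering the current of branch $j$. The vector $\mathbf e_j$ leaves all other currents unchanged. The *sweep vector* $\gamma^j$ adjusts the upstream currents as if the voltages were constant:

$$
\gamma^j_j=1,\qquad u_i\gamma^j_i=2S_i\cdot\sigma_i(\gamma^j)\quad(i\ne j). \tag{6}
$$

Since $\sigma_i(y)$ involves only the $y_k$ with $k>i$, these equations determine $\gamma^j$ by backward substitution. By (4), $\gamma^j$ is supported on $\mathcal P_j$. The two sign conditions of [6], written for one branch, are

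$$
\xi_j\cdot\Big(S_i+\ell_i\sum_{k\in\mathcal P_i}\xi_k\Big)\ge0\qquad\text{for all } i\in\mathcal P_j\setminus\{j\}, \tag{F$_j$}
$$

$$
\tau_i(\gamma^j)\ge0\qquad\text{for all } i\in\mathcal P_j. \tag{C$_j$}
$$

**Assumption 3.3** (Objective). At the point considered, $\nabla_u\varphi\le0$, $\nabla_{s_i}\varphi\ge0$ for $0\le i\le n$, and $\nabla_\ell\varphi=\alpha r$ with $\alpha\ge0$. Moreover, either $\alpha>0$, or $\partial_{p_i}\varphi>0$ for all $i\in\mathcal D$.

Under this assumption, the vectors $c_i:=\nabla_{s_i}\varphi+(\alpha,0)$ satisfy

$$
c_i\ge0,\qquad c_i\cdot\xi_j>0\qquad(i\in\mathcal D,\ j\in\mathcal N). \tag{7}
$$

Equation (4) gives $\sum_k\xi_ky_k=\sum_{h:\pi(h)\in\mathcal D}\tau_h$. With (3c), we obtain

$$
a_0(y)=\nabla_u\varphi^\top v-\sum_{h:\,\pi(h)\in\mathcal D}c_{\pi(h)}\cdot\tau_h. \tag{8}
$$

**Lemma 3.4** (Trial vectors). *Let Assumption 3.3 hold. Suppose that $y=\mathbf e_j$ and $(\mathrm F_j)$ holds, or that $y=\gamma^j$ and $(\mathrm C_j)$ holds. Then $a_i(y)\le0$ for all $i\in\{0,\dots,n\}\setminus\{j\}$, with strict inequality for some $i<j$.*

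*Proof.* In both cases all $\tau_i$ are nonnegative, by (4) and, in the second case, $(\mathrm C_j)$. Then (3a), (3b), and (8) give

$$
\sigma_i\ge0,\qquad v_i\ge\sum_{k\in\mathcal P_i}\xi_k\cdot(\sigma_k+\tau_k)\ge0,\qquad a_0(y)\le0. \tag{9}
$$

If $y=\mathbf e_j$, then $\tau_k=\xi_j$ for all $k\in\mathcal P_j$, so (7) and (8) give $a_0(y)<0$.

Consider the first case. For $i\in\mathcal N\setminus\mathcal P_j$, we have $a_i(y)=-\ell_iv_i\le0$. For $i\in\mathcal P_j\setminus\{j\}$, we have $\sigma_k=\tau_k=\xi_j$ on $\mathcal P_i$, so

$$
a_i(y)\le-2\,\xi_j\cdot\Big(S_i+\ell_i\sum_{k\in\mathcal P_i}\xi_k\Big)\le0.
$$

In the second case, (5) and (6) give $a_i(y)=-\ell_iv_i\le0$ for all $i\in\mathcal N\setminus\{j\}$. If $\gamma^j=\mathbf e_j$, we already know that $a_0(y)<0$. Otherwise, let $i<j$ be the largest index with $\gamma^j_i\ne0$. Then $\sigma_i=\xi_j$, so $v_i\ge\xi_i\cdot\xi_j>0$ by (9). Also $S_i\ne0$ by (6), so $\ell_i>0$. Hence $a_i(y)<0$. ∎

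## 4 Hybrid Exactness by Elimination

### 4.1 An Elimination Lemma

We treat the cost as row $0$ of a matrix whose other rows are the cone constraints.

**Lemma 4.1** (Positive left null vector). *Let $A$ be a real matrix with rows $0,\dots,n$ and columns $1,\dots,n$. Suppose that*

- *(a) $A_{ij}\le0$ whenever $i\ne j$;*
- *(b) each column $j$ has a negative entry in some row $i<j$;*
- *(c) the square matrix $(A_{ij})_{i,j\ge1}$ has positive leading principal minors.*

*Then $\mu^\top A=0$ for some $\mu=(1,\mu_1,\dots,\mu_n)>0$. Consequently, $A_{jj}>0$ for all $j$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. By (b) and (c), $A_{01}<0<A_{11}$. For $i\ne1$ and $j\ge2$, put

$$
B_{ij}:=A_{ij}-\frac{A_{i1}A_{1j}}{A_{11}}\ \le\ A_{ij}.
$$

Then $B$ satisfies (a). It satisfies (b), because negative entries outside row $1$ stay negative, while $A_{1j}<0$ forces $B_{0j}<0$. It satisfies (c), because its $m$th leading minor is the $(m+1)$st leading minor of $A$ divided by $A_{11}$.

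Let $(1,\mu_2,\dots,\mu_n)$ be the positive vector obtained for $B$, and set $\mu_1:=-\sum_{i\ne1}\mu_iA_{i1}/A_{11}>0$. Then $\mu$ annihilates column $1$, and $\sum_i\mu_iA_{ij}=\sum_{i\ne1}\mu_iB_{ij}=0$ for $j\ge2$. Finally, $\mu_jA_{jj}=-\sum_{i\ne j}\mu_iA_{ij}>0$. ∎

### 4.2 The Hybrid Certificate

The operating limits enter through one test direction per branch.

**Definition 4.2** (Test directions). Let $z\in\mathcal R_{\mathrm{svs}}$.

- For a passive branch $j$, let $\delta^j$ be the direction in $\mathcal V$ with $\mathrm Dg_j\delta^j=1$ and $\mathrm Dg_i\delta^j=0$ for $i\ne j$. By Lemma 3.2 it exists and is unique, namely $\delta^j=d(M^{-1}\mathbf e_j)$.
- For a dispatchable branch $j$, let $\delta^j$ be the voltage-preserving direction of [3]. It has $\dot\ell_j=-1$, $\dot S_j=\xi_j/2$, and $\dot s_j=\dot s_{\pi(j)}=-\xi_j/2$, and all its other components vanish.

**Theorem 4.3** (Hybrid exactness). *Let $(z^*,\lambda_{\mathrm L},\lambda)$ be a KKT point of the OPF problem with $z^*\in\mathcal R_{\mathrm{svs}}$, and let Assumption 3.3 hold at $z^*$. Suppose that every branch $j$ satisfies $(\mathrm F_j)$ or $(\mathrm C_j)$ at $z^*$, and that $\delta^j\in T_{\mathcal Z}(z^*)$ for all $j$.*

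*Then $\lambda>0$, the point is a KKT point of the relaxation, $z^*$ is a global minimizer of both problems, and the relaxation is exact. If the slack voltage is fixed, $z^*$ is the only minimizer of either problem.*

*Proof.* *Step 1: elimination.* Choose $y^j=\mathbf e_j$ if $(\mathrm F_j)$ holds and $y^j=\gamma^j$ otherwise, and set $A_{ij}:=a_i(y^j)$ at $z^*$. Lemma 3.4 gives conditions (a) and (b) of Lemma 4.1. The matrix $Y=[y^1,\dots,y^n]$ is upper triangular with unit diagonal. Hence the square part $MY$ of $A$ has the same leading minors as $M$, and Lemma 3.2 gives (c). Since the $y^j$ form a basis, Lemma 4.1 yields

$$
a_0=-\sum_{i\in\mathcal N}\mu_ia_i\quad\text{on }\mathbb R^n,\qquad\text{with all }\mu_i>0. \tag{10}
$$

*Step 2: multipliers.* For a passive branch $j$, (10) gives $\mathrm Df\,\delta^j=-\mu_j$. Taking $d=\delta^j$ in (2), we get $\lambda_j\ge\mu_j>0$.

For a dispatchable branch $j$, substitution shows that $\mathrm Dg_{\mathrm L}\delta^j=0$ and that $\mathrm Dg_i\delta^j=0$ for $i\ne j$. Then (2) and (7) give

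$$
\lambda_j\,(u_j^*+\xi_j\cdot S_j^*)\ \ge\ -\mathrm Df\,\delta^j=\tfrac12\,(c_{\pi(j)}+c_j)\cdot\xi_j\ >\ 0.
$$

Here $\mathcal P_j=\{j\}$ and $y^j=\mathbf e_j$, so Lemma 4.1 gives $u_j^*-|\xi_j|^2\ell_j^*=A_{jj}>0$. Therefore $|\xi_j\cdot S_j^*|\le|\xi_j|\sqrt{u_j^*\ell_j^*}<u_j^*$, and again $\lambda_j>0$. In particular, the point is a KKT point of the relaxation.

*Step 3: optimality, exactness, and uniqueness.* Put $w_j:=S_j^*/u_j^*$, so that $\ell_j^*=u_j^*|w_j|^2$. Let $z$ be feasible for the relaxation. Convexity and (2) with $d=z-z^*$ give

$$
\begin{aligned}
f(z)-f(z^*)&\ \ge\ -\sum_j\lambda_j\,\mathrm Dg_j(z^*)(z-z^*)\\
&\ =\ \sum_j\lambda_ju_j^*\big(\ell_j-2w_j\cdot S_j+|w_j|^2u_j\big)\\
&\ =\ \sum_j\lambda_j\frac{u_j^*}{u_j}\Big(-g_j(z)+|S_j-u_jw_j|^2\Big)\ \ge\ 0.
\end{aligned}
$$

Thus $z^*$ minimizes both problems. If $z$ is any optimizer of the relaxation, then $g_j(z)=0$ and $S_j=u_jw_j$ for all $j$. This proves exactness, and it also gives $\ell_j=u_j|w_j|^2$.

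Dividing (1b) by $u_j$ now shows that $u_{\pi(j)}/u_j=u^*_{\pi(j)}/u^*_j$. Hence $u_j/u_j^*=u_0/u_0^*$ at every bus, and with (1a) we obtain $z=(u_0/u_0^*)\,z^*$. If the slack voltage is fixed, then $z=z^*$. ∎

The trial vectors are used only to prove the linear identity (10). They need not respect the operating limits, so the tangent condition is required only for the $\delta^j$.

### 4.3 Comparison with the Regional Statement

Theorem 4.3 has the same regularity hypothesis, objective hypotheses, dispatchable directions, and conclusions as [6, Thm. 5.3]. To see that it contains that theorem, we match the two remaining definitions.

In [6], a passive subtree $\kappa$ starts at a controllable bus and continues through fixed-injection buses until it reaches controllable buses or leaves. So for $j\in\kappa$, the path from the root of $\kappa$ to $j$ is $\mathcal P_j$. Also, every controllable bus of $\kappa$ other than its root is a leaf of $\kappa$.

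*Sign conditions.* Dai requires one of two conditions, $\mathcal F_\kappa$ or $\mathcal C_\kappa$, on each passive subtree. Condition $\mathcal F_\kappa$ [6, Ass. 3.6] consists of the inequalities $(\mathrm F_j)$ for all $j\in\kappa$.

Condition $\mathcal C_\kappa$ [6, Ass. 3.14] asks that the matrices $-\hat C^{-1}\operatorname{diag}(r)\hat{\mathbf U}^{-1}$ and $-\hat C^{-1}\operatorname{diag}(x)\hat{\mathbf U}^{-1}$, formed on $\kappa$, be nonnegative. There $[\hat{\mathbf U}y]_i=u_iy_i-2S_i\cdot\sigma_i(y)$, and $-\hat C^{-1}$ sums over a branch and its descendants in $\kappa$. Equation (6) says that $\hat{\mathbf U}\gamma^j=u_j\mathbf e_j$, so the two $(i,j)$ entries are the components of $\tau_i(\gamma^j)/u_j$. Thus $\mathcal C_\kappa$ is $(\mathrm C_j)$ for all $j\in\kappa$.

On a dispatchable branch, $(\mathrm F_j)$ is vacuous. Hence the sign hypothesis of [6] implies ours.

*Passive directions.* The completed direction of [6, Sec. 5.2] is built to solve the linearized equations with cone residual $\mathbf e_j$, leaving the slack voltage and the fixed injections unchanged. It also leaves $S_i$ unchanged at each controllable bus $i\ne0$. If branch $i$ is dispatchable, the construction prescribes this. If branch $i$ lies in a passive subtree, then $i$ is a leaf of that subtree, so its local injection is $-S_i$, and the construction holds local injections fixed. The completed direction therefore lies in $\mathcal V$, and it equals our $\delta^j$ by uniqueness. The two tangent conditions are identical.

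**Remark 4.4** (Weaker hypotheses). The proof uses $\mathcal R_{\mathrm{svs}}$ only through Lemma 3.2. That hypothesis may therefore be replaced by positivity of the $n$ leading minors of $M$ at $z^*$, which involves no path.

Our sign hypothesis is also strictly weaker than the regional one. Take $n=3$, $\mathcal D=\{0\}$, $\pi(2)=\pi(3)=1$, and

$$
\xi_1=\xi_3=(1,1),\quad \xi_2=(1,0),\quad u_1=1,\quad S_1=(-0.01,-0.1),\quad S_2=S_3=0.
$$

Then $S_1+\ell_1\xi_1=(0.0001,-0.0899)$, $\tau_1(\gamma^2)=(0.98,-0.02)$, and $\tau_1(\gamma^3)=(0.78,0.78)$. Branch $1$ satisfies both conditions, branch $2$ satisfies only $(\mathrm F_2)$, and branch $3$ satisfies only $(\mathrm C_3)$. The single passive subtree satisfies neither $\mathcal F_\kappa$ nor $\mathcal C_\kappa$.

## 5 Conclusion

The hybrid exactness theorem of [6] follows from one elimination on the whole network. Subtree voltage stability makes the leading minors positive (Lemma 3.2), and the sign conditions control the off-diagonal entries (Lemma 3.4). Elimination then writes the cost derivative as a negative combination of the cone derivatives, from which the multiplier signs follow.

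The coupling between regions appears only as the nonpositive terms $-\ell_iv_i$ in Lemma 3.4. The monotonicity theorems of [6] remain useful as statements about power flow, but the exactness certificate does not depend on them. As in [6], the certificate is evaluated at a given KKT point, and we do not address how to guarantee its regularity and tangent conditions in advance.
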